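\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\avg}{\operatorname*{avg}}

\title{On Shape-Invariant Hazard Regression with Latent Pathways:\\ Root-$n$ Prediction without Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shape-invariant hazard regression lets covariates change the time scale of an unknown baseline hazard, multiply it, and add to it. When one covariate may have all three effects, the coefficients can fail to be identified, and the usual theory of confidence bands breaks down. We study this model and, more generally, a sum of a fixed number of such pathways, with the cause of failure never recorded. We assume known bounds on the coefficients and baseline hazards, bounded covariates with a density, and conditionally independent censoring with a bounded density and a positive chance of complete follow-up. We construct a band for the conditional survival function with finite-sample coverage and width $O(n^{-1/2})$, simultaneously for all covariate values and all times bounded away from the end of follow-up. The bound is uniform over the model. It needs no identifiability, no separation of the pathways and no smoothness of the baseline hazards. Suppose in addition that the pathways have distinct coefficients and that no baseline is a finite combination of powers and logarithms. Then the same procedure estimates the time-scale and multiplicative coefficients at the root-$n$ rate. In this case we also determine, at interior parameter values, the local minimax exponent for each latent cause-specific cumulative hazard. For an explicit function $s$ of the coefficients, the exponent is $\min\{1/2,1-s\}$ if $s<1$, and the curve is not identified if $s\ge1$.
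\end{abstract}

\section{Introduction}

The HIVNET 012 trial compared nevirapine with zidovudine in HIV-infected mothers and followed their infants for 18 months (Jackson \emph{et al.} 2003). Zheng and Chen (2016) reanalysed infant survival and found that the conclusion depends on the scale assigned to each covariate. With treatment, viral load and CD4 count on a common scale, the treatment effect was not significant. It became significant when viral load acted on the time scale, treatment acted multiplicatively and CD4 count acted additively. An analyst seldom knows the right assignment. Nor need there be a single baseline shape: an infant may die from the infection or from unrelated causes, and a risk factor may act differently on the two.

For time-independent covariates, the model of Zheng and Chen has cumulative hazard
\begin{equation}\label{zc}
\Lambda(t\mid Z)=e^{\beta_2 Z_2}\Lambda_0(te^{\beta_1Z_1})+\beta_3Z_3\,t ,
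\end{equation}
with $\Lambda_0$ unspecified. It contains the Cox (1972) model, the accelerated failure time (AFT) model, the additive model of Lin and Ying (1994) and the model of Chen and Jewell (2001). Their theory treats distinct $Z_1,Z_2,Z_3$. They discuss putting the same covariate on all three scales, and pathways with effects of opposite sign. They report that identifiability is then hard to verify, that it fails for a Weibull baseline, and that the estimating equations have multiple roots.

Confidence bands for survival curves are available in the single-scale models (Lin, Fleming and Wei 1994; Shen and Cheng 1999; Park and Wei 2003). They expand the fitted curve around a root-$n$ consistent estimator of the coefficients. For the Chen--Jewell model such estimators require a smooth baseline that is not Weibull (Tong \emph{et al.} 2013; Zhao, Wu and Yin 2017). Fits near the Weibull family can be unstable even with a parametric baseline (Rubio, Espindola and Montoya 2023). Sums of hazards from unobserved causes are known as polyhazard models (Berger and Sun 1993; Louzada-Neto 1999). They are usually fitted with parametric components, and choosing and separating the components is a recognized difficulty (Hardcastle, Livingstone and Baio 2024). The classical nonparametric identification of competing risks by covariates uses the observed cause (Heckman and Honor\'e 1989).

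In this paper we show that prediction does not need identifiability. We consider a sum of $K$ pathways, each with an unspecified bounded baseline hazard and with every covariate acting on every scale. The coefficients are bounded, the covariates are bounded and have a density, and censoring is conditionally independent and regular (conditions (A)--(C) below). Theorem 1 gives a band for the whole survival surface, at times bounded away from the end of follow-up, with finite-sample coverage and width of order $n^{-1/2}$. There is no logarithmic loss, no tuning of a bandwidth, and no exceptional set of parameters. To our knowledge this is new even for $K=1$.

We then ask what the all-cause data reveal about the pathways, assuming that they have distinct coefficients and that no baseline is of Weibull type (condition (D)). Theorem 2 shows that their time-scale and multiplicative coefficients are estimated at the root-$n$ rate. Theorem 3 gives the local minimax exponent for each cause-specific cumulative hazard at interior parameter values. In particular, it says exactly when the root-$n$ rate is attainable there without observing any cause of failure.

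Several ingredients are borrowed. Our statistic is a weighted form of the cumulative martingale residuals of Lin, Wei and Ying (1993). Minimizing such a statistic follows Dom\'inguez and Lobato (2004), and inverting a test is the standard response to weak identification (Stock and Wright 2000). Removing ridge functions by differences or derivatives is classical; see Diaconis and Shahshahani (1984). Averaging such identities is related to marginal integration (Linton and Nielsen 1995) and to the reproducing filters of Juditsky and Nemirovski (2009). That shifts can make a factor model identifiable was argued by Harshman, Hong and Lundy (2003). That behaviour near time zero can decide root-$n$ estimability was shown for mixed proportional hazards by Ridder and Woutersen (2003). The main new step is Lemma 3. It shows that the expected residual process bounds the pointwise difference between any two members of the model, with one constant for the entire model.

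Section 2 defines the model, and Section 3 gives the procedure and the theorems. Section 4 works through two examples. Section 5 discusses extensions and limitations, and Section 6 contains the proofs.

\section{The Shape-Invariant Hazard Model with Latent Pathways}

Let $T$ be the failure time and $Z\in\R^d$, $d\ge1$, the covariate. Choose the time unit so that follow-up ends at time $1$. The model is
\begin{equation}\label{model}
\Lambda_\theta(t\mid z)=\sum_{k=1}^K H_k(t\mid z)+(c_0+c\cdot z)t,
\qquad H_k(t\mid z)=e^{b_k\cdot z}\Lambda_k(te^{a_k\cdot z}),
\end{equation}
where $\Lambda_k(x)=\int_0^x\lambda_k$. We call $H_k$ the $k$th pathway and write $\vartheta_k=(a_k,b_k)$ for its time-scale and multiplicative coefficients. If $H_k$ is the cumulative cause-specific hazard of a $k$th cause, the all-cause hazard has this form whether or not the causes are independent. Model (\ref{zc}), with any overlap among $Z_1,Z_2,Z_3$, corresponds to $K=1$ and $c_0=0$.

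Write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the $\ell_1$ norm. Fix $K$ and $L\ge1$. The parameter space $\Theta$ consists of all $\theta=((a_k,b_k,\lambda_k)_{k\le K},c_0,c)$ with
\[
\|a_k\|\le L,\qquad \|b_k\|\le L,\qquad |c_0|+\|c\|\le L,\qquad \lambda_k:[0,\infty)\to[0,L]\ \text{measurable}.
\]
Only the restriction of $\lambda_k$ to $[0,e^L]$ will affect the data. Pathways may vanish, coincide or be arbitrarily close, so $K$ is only an upper bound on their number.

Let $U$ be the censoring time. We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=T\wedge U$ and $\Delta=I(T\le U)$. Let $\cZ$ be the support of $Z$, and let $G(t\mid z)=P(U\ge t\mid Z=z)$. We use the following conditions.
\begin{itemize}
\item[(A)] $\cZ\subset[-1,1]^d$, and on $[0,1]$ the cumulative hazard of $T$ given $Z$ is $\Lambda_\theta$ for some $\theta\in\Theta$.
\item[(B)] $T$ and $U$ are independent given $Z$.
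\item[(C)] $Z$ has a Lebesgue density $f$. For almost every value $z$ of $Z$, the function $G(\cdot\mid z)$ is $L$-Lipschitz on $[0,1]$ and $G(1\mid z)>0$.
\end{itemize}
Condition (C) asks for no continuity of $f$ or $G$ in $z$, and for no uniform lower bound on either. It permits administrative censoring at time $1$. Finite-valued covariates are handled by working within their strata, since in each stratum the model again has the form (\ref{model}), with a larger $L$.

One more condition is used to recover individual pathways, but not for prediction. Call a function of \emph{Weibull type} on an interval if it equals there a finite linear combination of functions $x^s(\log x)^m$, with $s$ complex and $m$ a nonnegative integer.
\begin{itemize}
\item[(D)] The pairs $\vartheta_1,\dots,\vartheta_K$ are distinct, and no $\Lambda_k$ is of Weibull type on $(0,x_k)$, where $x_k=\max_{z\in\cZ}e^{a_k\cdot z}$.
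\end{itemize}
Gompertz, log-logistic and log-normal baselines are not of Weibull type. Neither is a step hazard with a jump in $(0,x_k)$. Different pathways may have the same baseline.

\section{Inference}

\subsection{A Confidence Set from Martingale Residuals}

Let $N_i(t)=\Delta_iI(X_i\le t)$ and $Y_i(t)=I(X_i\ge t)$. Put
\[
w(t)=\sqrt t\,\{2+\log(1/t)\},\qquad 0<t\le1 .
\]
This function is increasing and at most $2$. For a box $Q\subset\R^d$ with sides parallel to the axes, a vector $a$ with $\|a\|\le L$, and $x>0$, define
\[
B=\{(t,z): z\in Q,\ t\le1\wedge xe^{-a\cdot z}\},\qquad w_B=w(x\wedge1).
\]
Suprema over $B$ run over all triples $(Q,a,x)$. For a candidate $\theta'\in\Theta$, let
\begin{align*}
M_i(B,\theta')&=\int I\{(t,Z_i)\in B\}\,\{dN_i(t)-Y_i(t)\,d\Lambda_{\theta'}(t\mid Z_i)\},\\
R_n(\theta')&=\sup_B\frac1{w_B}\Big|\frac1n\sum_{i=1}^nM_i(B,\theta')\Big| .
\end{align*}
Thus $R_n$ compares observed and expected numbers of failures on every accelerated clock that the model allows. Let $\hat\theta$ be any point with $R_n(\hat\theta)\le\inf_\Theta R_n+1/n$. For $0<\alpha<1$, let
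\[
\cC_n=\{\theta'\in\Theta: R_n(\theta')\le (C_0/\alpha n)^{1/2}\},
\]
where $C_0$ is the constant of Lemma 1, which depends only on $K$, $d$ and $L$.

\subsection{Model-Based Prediction}

The band at $(t,z)$ is the range of $\Lambda_{\theta'}(t\mid z)$ over $\theta'\in\cC_n$.

\medskip\noindent\textbf{Theorem 1.} \emph{Under (A) and (B), $P(\theta\in\cC_n)\ge1-\alpha$ for every $n$. Assume (C) as well, and fix $\tau<1$. There is a constant $C$, depending only on $K,d,L,\tau$ and the law of $(Z,U)$, such that the following hold for every $n$, every $\alpha$ and every true $\theta$.}
\begin{itemize}
\item[(a)] \emph{With probability at least $1-\alpha$, we have $\theta\in\cC_n$ and}
\[
\sup_{\theta'\in\cC_n}|\Lambda_{\theta'}(t\mid z)-\Lambda_\theta(t\mid z)|\le \frac{C\,w(t)}{\sqrt{\alpha n}}
\qquad\text{\emph{for all }}0<t\le\tau,\ z\in\cZ .
\]
\item[(b)] $\displaystyle \E\sup_{0<t\le\tau,\ z\in\cZ}\frac{|\Lambda_{\hat\theta}(t\mid z)-\Lambda_\theta(t\mid z)|^2}{w(t)^2}\le\frac Cn .$
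\end{itemize}

The same bounds hold for the survival function $\exp(-\Lambda_\theta)$. The order $n^{-1/2}$ cannot be improved, because the model contains the exponential distributions with rate in $(0,L)$. So allowing $K$ unknown shapes, with unknown scales for every covariate, costs only a constant factor relative to a one-parameter model. This remains true when $\cC_n$ contains very different coefficient values.

\subsection{Estimation of the Regression Parameters}

Fix $\theta^\circ$ satisfying (A) and (D). For $\delta>0$, let $\cN_\delta$ be the set of $\theta\in\Theta$ that have a nonnegative hazard on $[0,1]\times\cZ$, have the same pairs $\vartheta_k$ as $\theta^\circ$, and satisfy $|\Lambda_k-\Lambda_k^\circ|\le\delta$ on $[0,e^L]$ for all $k$. The estimator does not know this neighbourhood.

\medskip\noindent\textbf{Theorem 2.} \emph{Assume (A)--(C), and let $\theta^\circ$ satisfy (D). There are $\delta>0$ and $C$ such that, for every true $\theta\in\cN_\delta$ and a suitable labelling of the fitted pathways,
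\[
\E\max_k\|\hat\vartheta_k-\vartheta_k\|^2\le C/n .
\]
With probability at least $1-\alpha$, every $\theta'\in\cC_n$ can be labelled so that $\max_k\|\vartheta_k'-\vartheta_k\|\le C/\sqrt{\alpha n}$.}

\medskip
The statement is global in $\theta'$, so distant solutions are excluded. The value $a_k=0$ is not exceptional. Section 6.1 of Zheng and Chen (2016) lists it as a case of non-identifiability, but the two functions of time compared there are proportional only for a Weibull baseline.

\subsection{Estimation of the Pathways}

Knowing the coefficients does not always determine the curves $H_k$. Say that pathways $j\ne k$ \emph{resonate} at $s\in\R$ if
\begin{equation}\label{res}
b_j+sa_j=b_k+sa_k .
\end{equation}
A term $x^s$ then contributes the same amount to (\ref{model}) whether it is placed in $\Lambda_j$ or in $\Lambda_k$. Two pathways with distinct coefficients resonate at no more than one $s$. Say also that pathway $k$ resonates with the additive term, at $s=1$, if $a_k+b_k=0$. Let $s_k$ be the largest value at which pathway $k$ resonates, with $s_k=-\infty$ if there is none.

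Call $\theta^\circ$ \emph{interior} if $|c_0^\circ|+\|c^\circ\|<L$ and, for some $\kappa>0$, every $\lambda_j^\circ$ lies in $[\kappa,L-\kappa]$ on $[0,e^L]$ and the all-cause hazard is at least $\kappa$ on $[0,1]\times\cZ$.

\medskip\noindent\textbf{Theorem 3.} \emph{Take the assumptions, the number $\delta$ and the labelling of Theorem 2, and fix $k$.}
\begin{itemize}
\item[(a)] \emph{If $1/2\le\gamma<1$ and $\gamma>s_k$, then for every $\tau<1$ there is a $C$ with}
\[
\sup_{\theta\in\cN_\delta}\E\sup_{t\le\tau,\ z\in\cZ}|\hat H_k(t\mid z)-H_k(t\mid z)|\le Cn^{-(1-\gamma)} .
\]
\item[(b)] \emph{Suppose that $\theta^\circ$ is interior, and fix $0<t\le1$ and $z\in\cZ$. Then}
\[
\liminf_{n\to\infty}\ \rho_n^{-1}\inf_{\tilde H}\sup_{\theta\in\cN_\delta}\E|\tilde H-H_k(t\mid z)|>0,
\qquad
\rho_n=\begin{cases}
n^{-1/2},&s_k<1/2,\\
(\log n/n)^{1/2},&s_k=1/2,\\
n^{-(1-s_k)},&1/2<s_k<1,\\
1,&s_k\ge1,
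\end{cases}
\]
\emph{where the infimum is over all estimators. If $s_k\ge1$, then $H_k$ is not identified.}
\end{itemize}

At an interior point satisfying (D), a latent cause-specific cumulative hazard is therefore root-$n$ estimable if and only if $s_k<1/2$. For $s_k<1$ the minimax exponent is $\min\{1/2,1-s_k\}$, and $\hat\theta$ attains it without knowing $s_k$.

\subsection{Model Adequacy Assessment}

Rejecting the model when $\cC_n$ is empty gives a test of level $\alpha$ for every $n$, with no kernel smoothing. Under (B) and (C), the test is consistent against every fixed bounded hazard outside the model. Indeed, the functions $\Lambda_{\theta'}$ form a compact set in the uniform norm on $[0,1]\times[-1,1]^d$. If $\E M_1(B,\theta')=0$ for all $B$ with $a=0$, then $\Lambda_{\theta'}$ is the true cumulative hazard. Hence $\sup_B|\E M_1(B,\theta')|/w_B$ is bounded away from zero on $\Theta$ under such an alternative. Lemma 1 holds for any bounded true hazard, with a constant depending on the bound, so the power tends to one.

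\section{Examples}

\subsection{Example 1: A Treatment Effect with Adjustment on All Three Scales}

The aim of Zheng and Chen was to estimate a multiplicative treatment effect while adjusting for covariates that act in other ways. Let $v\in\{0,1\}$ be the treatment arm, and consider
\begin{equation}\label{trial}
\Lambda(t\mid v,z)=e^{\beta v+b\cdot z}\Lambda_1(te^{a\cdot z})+(c\cdot z)t ,
\end{equation}
where $\|a\|,\|b\|,\|c\|\le L$, and both $\lambda_1$ and $e^\beta\lambda_1$ take values in $[1/L,L]$. Let $I_n$ be the set of $\beta'$ for which some parameter value of this model, with treatment coefficient $\beta'$, lies in the level $1-\alpha/2$ confidence set of each arm.

\medskip\noindent\textbf{Corollary 1.} \emph{Suppose that (\ref{trial}) holds, that (A)--(C) hold in each arm, that the covariates have the same support in both arms, and that each arm has at least $n$ subjects. With probability at least $1-\alpha$,
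\[
\beta\in I_n\subset[\beta-C/\sqrt{\alpha n},\ \beta+C/\sqrt{\alpha n}],
\]
where $C$ does not depend on $(\beta,a,b,c,\lambda_1)$.}

\medskip
The analyst thus need not assign scales to the adjusting covariates. The conclusion holds even for a constant baseline hazard, where $a$ and $b$ are not identified.

\subsection{Example 2: Two Unobserved Causes}

Let $K=2$, and consider an interior point satisfying (D).

If both causes follow Cox models ($a_1=a_2=0$) with nonzero coefficients, there is no resonance. If both follow AFT models ($b_1=b_2=0$) with nonzero coefficients, they resonate at $s=0$. In either case both cause-specific curves are root-$n$ estimable from all-cause data. For $d\ge2$ the same is true for almost every choice of coefficients, because (\ref{res}) then has no solution.

For $d=1$, resonance occurs whenever $a_1\ne a_2$. Take an AFT cause with $\vartheta_1=(1,0)$ and a Cox cause with $\vartheta_2=(0,\beta)$, $\beta\ne0$. Then $s_1=s_2=\beta$. The two curves are root-$n$ estimable for $\beta<1/2$, have minimax exponent $1-\beta$ for $1/2\le\beta<1$, and are not identified for $\beta\ge1$. The coefficients and the all-cause survival function are root-$n$ estimable throughout.

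\section{Discussion}

\subsection{More general model forms}

The proof of Theorem 1 also applies when a pathway is a sum of terms $q(z)e^{b_k\cdot z}\Lambda_{k,q}(te^{a_k\cdot z})$, where $q$ runs over the monomials of degree at most $p$ and each $\Lambda_{k,q}$ is an unknown $L$-Lipschitz function vanishing at zero. Such a pathway is removed by $p+1$ factors in Lemma 2 instead of one. This covers additive effects that vary with time.

The proof of Lemma 3 also bounds the error at covariate values outside $\cZ$. Taking $r=2$ in (\ref{local}) extends Theorem 1 to the whole cube $[-1,1]^d$ for $t\le\exp\{-16(K+1)L\}$.

\subsection{Limitations}

Our results concern rates. The critical value $C_0$ is conservative, and we give no limit distribution or efficiency statement. The constants in our proofs grow at least exponentially in $K$ and $d$, and they deteriorate as $\tau$ approaches $1$. For fixed pairs $\vartheta_k$, the statistic $R_n$ is convex in the other parameters, but the search over the pairs is not convex. We report no numerical study.

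The covariates are time-independent, and the bound $L$ must be known. Condition (D) is sufficient for Theorem 2; we do not claim that it is necessary. For $1/2\le s_k<1$, the upper and lower bounds of Theorem 3 differ by an arbitrarily small power of $n$.

\section{Technical Details}

Probabilities and expectations are outer ones where needed. The true parameter is $\theta$, and primes mark the components of a candidate $\theta'\in\Theta$. Define
\[
R(\theta')=\sup_B\frac{|\E M_1(B,\theta')|}{w_B},\qquad
\xi_n=\sup_{\theta',B}\frac1{w_B}\Big|\frac1n\sum_iM_i(B,\theta')-\E M_1(B,\theta')\Big| .
\]
We work in logarithmic time $u=\log t$, and write
\[
F_k(u)=\Lambda_k(e^u),\qquad D(u,z)=\Lambda_\theta(e^u\mid z)-\Lambda_{\theta'}(e^u\mid z),\qquad \omega(u)=w(e^u)=e^{u/2}(2-u).
\]
On $u\le0$ we have $0\le(\log\omega)'\le1/2$. Formula (\ref{model}) defines $D$ on all of $\R\times\R^d$. On $[0,1]\times[-3,3]^d$ the functions $\Lambda_{\theta'}$ are bounded and Lipschitz in $(t,z)$, uniformly over $\Theta$. In particular, $|D(u,z)|\le Ce^u$ for $u\le0$ and $|z|\le3$.

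For $\vartheta=(a,b)$ and $h\in\R^d$, define the operator
\[
\cS_\vartheta(h)D(u,z)=e^{-b\cdot h}D(u-a\cdot h,\ z+h).
\]
These operators commute with one another. The proofs rest on three lemmas.

\medskip\noindent\textbf{Lemma 1.} \emph{Under (A) and (B), $\E\xi_n^2\le C_0/n$, where $C_0$ depends only on $K,d,L$.}

\medskip\noindent\textbf{Lemma 2.} \emph{Let $N=2K+2$, and list $\vartheta_1,\dots,\vartheta_K,\vartheta_1',\dots,\vartheta_K',0,0$ as $\vartheta^1,\dots,\vartheta^N$. For all $h_1,\dots,h_N\in\R^d$,}
\begin{equation}\label{rep}
D=\sum_{\emptyset\ne J\subset\{1,\dots,N\}}(-1)^{|J|+1}\prod_{j\in J}\cS_{\vartheta^j}(h_j)\,D .
\end{equation}

\noindent\textbf{Lemma 3.} \emph{Assume (A)--(C), and fix $\tau<1$. There are an open set $\cO$ with $\cZ\subset\cO\subset[-2,2]^d$ and a constant $C$, depending only on $K,d,L,\tau$ and the law of $(Z,U)$, such that for all $\theta$ and $\theta'$,}
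\[
|D(u,z)|\le C\,R(\theta')\,\omega(u)\qquad(u\le\log\tau,\ z\in\cO).
\]

\noindent\textbf{Proof of Lemma 1.} We use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a class of functions $\phi$ with envelope $\Phi$ and uniform entropy integral $\mathcal J$, it gives
\[
\E\sup_\phi|(P_n-P)\phi|^2\le C\mathcal J^2P\Phi^2/n ,
\]
with a universal $C$. We have
\[
M_1(B,\theta')=\Delta I\{(X,Z)\in B\}-I(Z\in Q)\,\Lambda_{\theta'}(X\wedge1\wedge xe^{-a\cdot Z}\mid Z).
\]
Values $x>e^L$ give nothing new. Split the remaining values into the block $(e^{-1},e^L]$, with index $j=0$, and the blocks $(e^{-j-1},e^{-j}]$, $j\ge1$.

In block $j$, the first term ranges over a VC class whose index depends only on $d$, because $B$ is the intersection of a half-space in $(\log t,z)$ with a box. Its envelope is $\Delta I(X\le1\wedge e^{L-j})$, whose second moment is at most $Ce^{-j}$.

Multiply the second term by $e^j$. The rescaled baselines $y\mapsto e^j\Lambda'_k(e^{-j}y)$ are $L$-Lipschitz, vanish at zero, and are evaluated on an interval that does not depend on $j$. They have $\epsilon$-entropy at most $C/\epsilon$ in the uniform norm. The dependence on $e^jx$, on $a$ and on the coefficients is Lipschitz, and boxes form a VC class. So the rescaled second term ranges over a bounded class with uniform entropy at most $C/\epsilon$, with $C$ independent of $j$.

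The unweighted supremum over block $j$ therefore has second moment at most $Ce^{-j}/n$. On this block $w_B^2\ge e^{-j}(1+j)^2/C$. Summing over $j$ proves the lemma. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma 2.} For any $F$, the operator $\cS_{(a,b)}(h)$ fixes the function $e^{b\cdot z}F(u+a\cdot z)$. The operator $\{I-\cS_0(h)\}\{I-\cS_0(h')\}$ annihilates every function that is affine in $z$. Since all the factors commute, $\prod_{j=1}^N\{I-\cS_{\vartheta^j}(h_j)\}D=0$. Expanding the product gives (\ref{rep}). \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma 3.} Averaging (\ref{rep}) over the $h_j$ expresses a value of $D$ through averages over pieces of hyperplanes. The residual process controls such averages, but with an unknown weight. We remove the weight by iterating over shrinking cubes, a device familiar from elliptic regularity theory. Write $R=R(\theta')$.

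\emph{Step 1: the weight.} Let $g(t,z)=f(z)G(t\mid z)$ and
\[
\pi(u,z)=g(e^u,z)\exp\{-\Lambda_\theta(e^u\mid z)\}.
\]
This is the density of $Z$ times the conditional probability of being at risk. By (C),
\begin{equation}\label{dpi}
|\partial_u\pi(u,z)|\le Ce^uf(z)\qquad(u\le0).
\end{equation}
Call $z_0\in\cZ$ \emph{regular} if $g(1,z_0)>0$, the function $G(\cdot\mid z_0)$ is $L$-Lipschitz, and
\[
\epsilon(r):=\avg_{|z-z_0|\le r}\ \sup_{0\le t\le1}|g(t,z)-g(t,z_0)|\longrightarrow0\qquad(r\to0),
\]
where $\avg$ is the Lebesgue average. Apply Lebesgue's differentiation theorem to $z\mapsto\|g(\cdot,z)-\phi\|_\infty$, for each $\phi$ in a countable dense subset of $C[0,1]$. It follows that almost every value of $Z$ is regular. So regular points are dense in $\cZ$, and they do not depend on $\theta$.

Fix a regular $z_0$. We will show that for each $0<r\le2$ there is a constant, independent of $\theta$ and $\theta'$, such that
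\begin{equation}\label{local}
|D(u,z)|\le C R\,\omega(u)\qquad\text{whenever }|z-z_0|\le r\text{ and }u\le-4NLr .
\end{equation}
The lemma follows on taking $r=\min\{1,|\log\tau|/(4NL)\}$ and covering $\cZ$ by finitely many open cubes of half-side $r$ centred at regular points.

For a number $A\ge1$ to be chosen, put $\Omega(u)=\omega(u)\exp(Ae^u)$ and
\[
m(u,r)=\sup\{|D(v,z)|/\Omega(v):\ v\le u,\ |z-z_0|\le r\},\qquad u\le0,\ r\le2 .
\]
The function $m$ is bounded, because $|D|\le Ce^u$. On $u\le0$, the function $\Omega$ is increasing and
\begin{equation}\label{Om}
(\log\Omega)'\le A+\tfrac12,\qquad\int_{-\infty}^u\Omega(v)e^v\,dv\le\Omega(u)/A .
\end{equation}

\emph{Step 2: moving to a smaller cube.} Let $\nu=1-1/(2N)$. Take $(u,z)$ with $|z-z_0|\le r$ and $u+2Lr\le0$. Let $h_1,\dots,h_N$ be independent and uniform on the cube with centre $(z_0-z)/N$ and half-side $r/(2N)$. The term of (\ref{rep}) indexed by $J$, evaluated at $(u,z)$, is $\pm\mu D(v,z')$, where
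\[
z'=z+\sum_{j\in J}h_j,\qquad v=u-\sum_{j\in J}a^j\cdot h_j,\qquad\mu=\exp\Big(-\sum_{j\in J}b^j\cdot h_j\Big).
\]
Since $J$ is nonempty and $|h_j|\le3r/(2N)$,
\begin{equation}\label{geo}
|z'-z_0|\le\Big(1-\frac{|J|}N\Big)r+\frac{|J|r}{2N}\le\nu r,\qquad|v-u|\le2Lr,\qquad|\mu-1|\le Cr .
\end{equation}
This already gives a crude bound, with a constant depending on $A$:
\begin{equation}\label{crude}
m(u,r)\le C_A\,m(u+2Lr,\nu r).
\end{equation}

\emph{Step 3: a contraction for small cubes.} Suppose now that $r\le1/A$ and $\epsilon(r)\le1$. In this step the constants may depend on $z_0$, but not on $A$, $r$, $\theta$ or $\theta'$. Write $m_1=m(u+2Lr,\nu r)$. By (\ref{Om}), $\Omega(u+2Lr)\le e^{3L}\Omega(u)$.

Fix $J$, choose $j\in J$, and condition on all the $h_i$ with $i\ne j$. Then $z'$ is uniform on a cube $Q$ of volume $(r/N)^d$, and $v=v(z')=y-a^j\cdot z'$ for a fixed $y$ with $|y-u|\le4L$. We must bound $\avg_Q\mu(z')D(v(z'),z')$.

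Let $B$ be the region with index $(Q,a^j,e^y)$. Then $w_B\le C\omega(u)$. The truncation at $t=1$ is inactive, because $v(z')\le0$. By (B) and integration by parts,
\begin{align*}
\E M_1(B,\theta')&=\int_Q\int_{-\infty}^{v(z')}\pi(v,z')\,\partial_vD(v,z')\,dv\,dz'\\
&=\int_Q(\pi D)(v(z'),z')\,dz'-\int_Q\int_{-\infty}^{v(z')}(D\,\partial_v\pi)(v,z')\,dv\,dz' .
\end{align*}
The left side is at most $CR\,\Omega(u)$ in absolute value. By (\ref{geo}), $|D(v,z')|\le m_1\Omega(v)$ throughout the range of integration. Since $f=g(0,\cdot)$, we also have $\avg_Qf\le(2N)^d\{f(z_0)+\epsilon(r)\}\le C$. Using (\ref{dpi}) and (\ref{Om}) in the last integral, we obtain
\begin{equation}\label{plate}
\Big|\avg_Q(\pi D)(v(z'),z')\Big|\le C\{Rr^{-d}+m_1/A\}\,\Omega(u).
\end{equation}

Next, $\pi(u,z_0)\ge1/C$, because $g(1,z_0)>0$ and $\Lambda_\theta$ is uniformly bounded. The functions $\Lambda_\theta$ and $g(\cdot,z_0)$ are uniformly Lipschitz. Together with (\ref{geo}) and the definition of $\epsilon(r)$, this gives
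\[
\avg_Q\big|\pi(v(z'),z')-\pi(u,z_0)\mu(z')\big|\le C\{\epsilon(r)+r\}.
\]
Since $|D(v(z'),z')|\le Cm_1\Omega(u)$, we may replace $\pi$ by $\pi(u,z_0)\mu$ in (\ref{plate}) at a cost of $C\{\epsilon(r)+r\}m_1\Omega(u)$. Divide by $\pi(u,z_0)$, average over the remaining $h_i$, and sum over the $2^N-1$ sets $J$. The result holds at every point with $|z-z_0|\le r$ and time at most $u$, so
\begin{equation}\label{contr}
m(u,r)\le C_1Rr^{-d}+C_1\{\epsilon(r)+r+1/A\}\,m(u+2Lr,\nu r).
\end{equation}

\emph{Step 4: iteration.} Choose first $A$ and then $r_0\le1/A$ so that, for all $r\le r_0$, we have $\epsilon(r)\le1$ and $C_1\{\epsilon(r)+r+1/A\}\le\nu^d/2$. For $u\le-4NLr$, put $r_i=\nu^ir$, $u_0=u$ and $u_{i+1}=u_i+2Lr_i$. Every $u_i$ is at most $u+4NLr\le0$. If $r\le r_0$, then $I$ applications of (\ref{contr}) give
\[
m(u,r)\le C_1Rr^{-d}\sum_{i<I}2^{-i}+(\nu^d/2)^I\,m(u_I,r_I).
\]
As $m$ is bounded, letting $I\to\infty$ yields $m(u,r)\le2C_1Rr^{-d}$. If $r>r_0$, first apply (\ref{crude}) along the same sequence until $r_i\le r_0$. This takes a fixed number of steps, and $u_i\le-4NLr_i$ at each of them. Since $\Omega\le e^A\omega$, we have proved (\ref{local}). \hfill$\square$

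\medskip\noindent\textbf{Proof of Theorem 1.} By (B), $R(\theta)=0$. Also $|R_n-R|\le\xi_n$ on $\Theta$. By Lemma 1 and Markov's inequality, the event $\xi_n\le(C_0/\alpha n)^{1/2}$ has probability at least $1-\alpha$. On this event,
\begin{equation}\label{set}
\theta\in\cC_n\qquad\text{and}\qquad\sup_{\theta'\in\cC_n}R(\theta')\le2(C_0/\alpha n)^{1/2}.
\end{equation}
Moreover $R(\hat\theta)\le R_n(\hat\theta)+\xi_n\le2\xi_n+1/n$, so
\begin{equation}\label{est}
\E R(\hat\theta)^2\le C/n .
\end{equation}
Parts (a) and (b) follow from Lemma 3. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 2.} By (\ref{set}) and (\ref{est}), it suffices to show that every $\theta'$ can be labelled so that
\begin{equation}\label{coef}
\max_k\|\vartheta_k'-\vartheta_k\|\le CR(\theta'),
\end{equation}
uniformly over $\theta\in\cN_\delta$.

Fix $k$. By (D) and analytic continuation, $\Lambda_k^\circ$ already fails to be of Weibull type on some interval $(0,x')$ with $x'<x_k$. The solutions of linear differential equations with constant coefficients are exponential polynomials. So for every nonzero polynomial $P$, the distribution $P(\partial)F_k^\circ$ is nonzero on $(-\infty,\log x')$. The polynomials of degree at most $2K$ form a finite-dimensional space. Hence there are finitely many smooth functions $\chi_i$, compactly supported in that interval, such that
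\begin{equation}\label{inj}
\|P\|\le C\max_i|\langle P(\partial)F_k,\chi_i\rangle|\qquad(\deg P\le2K)
\end{equation}
when $F_k=F_k^\circ$. Here $\|P\|$ is the $\ell_1$ norm of the coefficients. Changing $F_k$ by at most $\delta$ changes each pairing by at most $C\delta\|P\|$. So (\ref{inj}) holds throughout $\cN_\delta$ if $\delta$ is small.

Let $\vartheta=(a,b)$ be one of the $2K-1$ pairs $\vartheta_j$ ($j\ne k$) and $\vartheta_l'$ ($l\le K$). Choose a coordinate $q$ that maximizes $|a_{kq}-a_q|+|b_{kq}-b_q|$. The operator $\partial/\partial z_q-b_q-a_q\partial_u$ annihilates the term of $D$ with coefficients $\vartheta$. On the term $e^{b_k\cdot z}F_k(u+a_k\cdot z)$ it replaces $F_k$ by $\{b_{kq}-b_q+(a_{kq}-a_q)\partial\}F_k$. The operator $\partial_u-1$ annihilates the additive terms. If $\mathcal A$ is the product of these $2K$ operators, then in the sense of distributions
\[
\mathcal AD(u,z)=e^{b_k\cdot z}\{P(\partial)F_k\}(u+a_k\cdot z),
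\]
where $P(s)$ is $s-1$ times the $2K-1$ linear factors just described. For polynomials of bounded degree, the norm of a product is at least a constant times the product of the norms. Since the true pairs are distinct,
\[
\|P\|\ge C^{-1}\prod_{l=1}^K\|\vartheta_k-\vartheta_l'\| .
\]

Choose $z_*\in\cZ$ and $\tau<1$ with $x'<\tau e^{a_k\cdot z_*}$. Let $\phi$ be a smooth function of integral one supported near $z_*$. If its support is small enough, the test function $\chi_i(u+a_k\cdot z)e^{-b_k\cdot z}\phi(z)$ is supported where Lemma 3 applies. Its pairing with $\mathcal AD$ equals $\langle P(\partial)F_k,\chi_i\rangle$. The coefficients of $\mathcal A$ are bounded, so moving the derivatives to the test function bounds this pairing by $CR(\theta')$. With (\ref{inj}), we get
\begin{equation}\label{prod}
\prod_{l=1}^K\|\vartheta_k-\vartheta_l'\|\le CR(\theta')\qquad(k=1,\dots,K).
\end{equation}

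For $K=1$ this is (\ref{coef}). Otherwise let $\sigma>0$ be the least distance between true pairs. If $R(\theta')$ is below a fixed threshold, (\ref{prod}) places some $\vartheta_l'$ within $\sigma/3$ of each $\vartheta_k$. This defines a bijection. All the other factors in (\ref{prod}) are then at least $2\sigma/3$, and (\ref{coef}) follows. Above the threshold, (\ref{coef}) holds because the coefficients are bounded. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 3(a).} Label $\theta'$ as in (\ref{coef}), write $R=R(\theta')$, and put
\[
D_j(u,z)=e^{b_j\cdot z}(F_j-F_j')(u+a_j\cdot z),\qquad
\tilde D=\sum_{j=1}^KD_j+\{c_0-c_0'+(c-c')\cdot z\}e^u .
\]
The function $F_j'$ and its derivative are $O(e^u)$. By (\ref{coef}), replacing $\vartheta_j'$ with $\vartheta_j$ therefore changes the $j$th candidate pathway by $O(Re^u)$. So $\tilde D-D=O(Re^u)$, and $H_k-H_k'=D_k+O(Re^u)$.

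Apply Lemma 3 with some $\tau_1\in(\tau,1)$ in place of $\tau$. Put $\eta=R^{2(1-\gamma)}$ and $\omega_\gamma(u)=e^{\gamma u}(2-u)$. Taking a weighted geometric mean of two bounds gives
\begin{equation}\label{interp}
|\tilde D(u,z)|\le C\min\{R\,\omega(u),e^u\}\le C\eta\,\omega_\gamma(u)\qquad(u\le\log\tau_1,\ z\in\cO).
\end{equation}

We now remove every term of $\tilde D$ except $D_k$. For $j\ne k$, the operator $I-\cS_{\vartheta_j}(h_j)$ annihilates $D_j$, and
\[
\cS_{\vartheta_j}(h_j)D_k(u,z)=e^{(b_k-b_j)\cdot h_j}D_k\big(u+(a_k-a_j)\cdot h_j,\ z\big).
\]
If $j$ and $k$ do not resonate, then $b_k-b_j$ is not a multiple of $a_k-a_j$. Choose $h_j$ orthogonal to $a_k-a_j$ but not to $b_k-b_j$. Then $I-\cS_{\vartheta_j}(h_j)$ multiplies $D_k$ by a nonzero constant.

If they resonate at $s$, then $a_j\ne a_k$ and $s<\gamma$. Choose $h_j$ with $(a_k-a_j)\cdot h_j=-\ell<0$. For fixed $z$, the operator then acts on $D_k$ as
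\begin{equation}\label{lag}
\psi(u)\longmapsto\psi(u)-e^{s\ell}\psi(u-\ell).
\end{equation}

Finally, $a_k+b_k\ne0$ because $s_k<1$. Choose $h_0$ with $(a_k+b_k)\cdot h_0\ne0$. The operator $\{I-\cS_{(a_k,-a_k)}(h_0)\}^2$ annihilates the additive term and multiplies $D_k$ by the nonzero constant $(1-e^{(a_k+b_k)\cdot h_0})^2$.

Fix all these vectors small enough that, starting from $u\le\log\tau$ and $z\in\cZ$, every shifted point stays in the region of (\ref{interp}). Apply the product of the operators to $\tilde D$. We find that a composition of at most $K-1$ maps (\ref{lag}), applied to $D_k(\cdot,z)$, is bounded by $C\eta\,\omega_\gamma(u)$ on $u\le\log\tau$.

Each of these maps can be inverted. Suppose that $\psi(u)=O(e^u)$ and that its image $\bar\psi$ under (\ref{lag}) is bounded by $C\eta\,\omega_\gamma$. Since $s<1$, we have $e^{is\ell}\psi(u-i\ell)\to0$ as $i\to\infty$. Since $s<\gamma$,
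\[
|\psi(u)|\le\sum_{i\ge0}e^{is\ell}|\bar\psi(u-i\ell)|\le C\eta\,\omega_\gamma(u)\sum_{i\ge0}e^{-i\ell(\gamma-s)}(1+i\ell)\le C'\eta\,\omega_\gamma(u).
\]
The function $D_k$ and all the intermediate functions are $O(e^u)$, so we can invert the maps one at a time. Thus $|D_k|\le C\eta$ for $u\le\log\tau$ and $z\in\cZ$. Since $R$ is bounded, $|H_k-H_k'|\le CR^{2(1-\gamma)}$ there. Take $\theta'=\hat\theta$, and use (\ref{est}) and Jensen's inequality. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 3(b).} We use Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2). If two parameter values have $n$-sample Kullback--Leibler divergence at most $1$, every estimator has maximal risk at least a universal multiple of the difference between the two targets. For hazards $\lambda,\tilde\lambda\ge\kappa/2$ and the same law of $(Z,U)$, the divergence for one observation is
\begin{equation}\label{kl}
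\E\int_0^1Y\{\lambda\log(\lambda/\tilde\lambda)-\lambda+\tilde\lambda\}\,dt\le C\sup_{z\in\cZ}\int_0^1(\lambda-\tilde\lambda)^2\,dt .
\end{equation}
We perturb $\theta^\circ$, changing baseline hazards only on $[0,e^L]$. Below, $\epsilon_0>0$ is a small constant. Because $\theta^\circ$ is interior, the perturbed parameter lies in $\cN_\delta$ and has hazard at least $\kappa/2$ for large $n$.

If $s_k<1/2$, add $\epsilon_0n^{-1/2}$ to $\lambda_k$. This gives the bound $n^{-1/2}$.

If $a_k+b_k=0$, add $\epsilon_0$ to $\lambda_k$ and subtract it from $c_0$. If $k$ resonates with a pathway $j$ at $s\ge1$, add $\epsilon_0x^s$ to $\Lambda_k(x)$ and subtract it from $\Lambda_j(x)$. In both cases $H_k$ changes and the law of the data does not. This settles $s_k\ge1$.

It remains to treat a resonance with a pathway $j$ at $s=s_k\in[1/2,1)$. For $v_0<0$ and $\ell\ge1$, let $\chi$ equal $0$ to the left of $v_0$, equal $1$ to the right of $v_0+\ell$, and be linear in between. Add $\epsilon x^s\chi(\log x)$ to $\Lambda_k(x)$ and subtract it from $\Lambda_j(x)$. The two baseline hazards change by at most $C\epsilon e^{(s-1)v_0}$. By (\ref{res}), the all-cause cumulative hazard changes by
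\[
\epsilon\,t^se^{(b_k+sa_k)\cdot z}\{\chi(\log t+a_k\cdot z)-\chi(\log t+a_j\cdot z)\}.
\]
The derivative of this expression in $t$ is at most $C\epsilon t^{s-1}/\ell$ in absolute value, and it vanishes unless $v_0-L\le\log t\le v_0+\ell+L$. By (\ref{kl}), the $n$-sample divergence is at most
\[
Cn\epsilon^2\ell^{-2}\int_{v_0-L}^{v_0+\ell+L}e^{(2s-1)u}\,du .
\]
For $s>1/2$, take $v_0=-\log n$, $\ell=1$ and $\epsilon=\epsilon_0n^{s-1}$. For $s=1/2$, take $v_0=-\frac12\log n$, $\ell=\frac14\log n$ and $\epsilon=\epsilon_0(\log n/n)^{1/2}$. In both cases the baseline hazards change by at most $C\epsilon_0$, and the divergence is at most $C\epsilon_0^2$. Also $v_0+\ell\to-\infty$, so for large $n$ the target $H_k(t\mid z)$ changes by $\epsilon t^se^{(b_k+sa_k)\cdot z}$. This is a fixed multiple of $\rho_n$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary 1.} Let $H(t,z)=e^{b\cdot z}\Lambda_1(te^{a\cdot z})$. Fix $\tau<1$ and a closed cube $Q$ of positive volume that lies in the sets $\cO$ of Lemma 3 for both arms. With probability at least $1-\alpha$, (\ref{set}) holds in both arms at level $\alpha/2$. Then $\beta\in I_n$. For each $\beta'\in I_n$, the associated candidate $\Lambda'$ is within $C/\sqrt{\alpha n}$ of the truth on $[0,\tau]\times Q$ in both arms. Now
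\begin{align*}
\Lambda(t\mid1,z)-e^{\beta'}\Lambda(t\mid0,z)&=(e^\beta-e^{\beta'})H(t,z)+(1-e^{\beta'})(c\cdot z)t,\\
\Lambda'(t\mid1,z)-e^{\beta'}\Lambda'(t\mid0,z)&=(1-e^{\beta'})(c'\cdot z)t .
\end{align*}
Let $\mathcal L$ be the space of functions $(e\cdot z)t$ with $e\in\R^d$. Subtracting the two lines gives
\[
|e^\beta-e^{\beta'}|\operatorname{dist}(H,\mathcal L)\le C/\sqrt{\alpha n},
\]
where the distance is in the uniform norm on $[0,\tau]\times Q$.

The possible functions $H$ form a compact set in this norm, by the Arzel\`a--Ascoli theorem. None of them lies in $\mathcal L$. Otherwise $\Lambda_1$ would be linear near zero with slope at least $1/L$, and a positive multiple of $\exp\{(a+b)\cdot z\}$ would equal a homogeneous linear function of $z$ on $Q$, which is impossible. Hence $\operatorname{dist}(H,\mathcal L)$ is bounded away from zero. Since $|\beta|,|\beta'|\le2\log L$, the corollary follows. \hfill$\square$

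\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Berger, J. O. and Sun, D. (1993). Bayesian analysis for the poly-Weibull distribution. \emph{J. Amer. Statist. Assoc.} 88, 1412--1418.
\item Chen, Y. Q. and Jewell, N. P. (2001). On a general class of semiparametric hazards regression models. \emph{Biometrika} 88, 687--702.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. Roy. Statist. Soc. B} 34, 187--220.
\item Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Statist. Comput.} 5, 175--191.
\item Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.
\item Hardcastle, L., Livingstone, S. and Baio, G. (2024). Averaging polyhazard models using piecewise deterministic Monte Carlo with applications to data with long-term survivors. arXiv:2406.14182.
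\item Harshman, R. A., Hong, S. and Lundy, M. E. (2003). Shifted factor analysis, Part I: Models and properties. \emph{J. Chemometrics} 17, 363--378.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.
\item Jackson, J. B. \emph{et al.} (2003). Intrapartum and neonatal single-dose nevirapine compared with zidovudine for prevention of mother-to-child transmission of HIV-1 in Kampala, Uganda: 18-month follow-up of the HIVNET 012 randomised trial. \emph{Lancet} 362, 859--868.
\item Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. \emph{Appl. Comput. Harmon. Anal.} 27, 157--179.
\item Lin, D. Y., Fleming, T. R. and Wei, L. J. (1994). Confidence bands for survival curves under the proportional hazards model. \emph{Biometrika} 81, 73--81.
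\item Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. \emph{Biometrika} 80, 557--572.
\item Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. \emph{Biometrika} 81, 61--71.
\item Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. \emph{Biometrika} 82, 93--100.
\item Louzada-Neto, F. (1999). Polyhazard models for lifetime data. \emph{Biometrics} 55, 1281--1285.
\item Park, Y. and Wei, L. J. (2003). Estimating subject-specific survival functions under the accelerated failure time model. \emph{Biometrika} 90, 717--723.
\item Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. \emph{Econometrica} 71, 1579--1589.
\item Rubio, F. J., Espindola, J. A. and Montoya, J. A. (2023). On near-redundancy and identifiability of parametric hazard regression models under censoring. \emph{Biometrical Journal}; arXiv:2305.05641.
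\item Shen, Y. and Cheng, S. C. (1999). Confidence bands for cumulative incidence curves under the additive risk model. \emph{Biometrics} 55, 1093--1100.
\item Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.
\item Tong, X., Zhu, L., Leng, C., Leisenring, W. and Robison, L. L. (2013). A general semiparametric hazards regression model: efficient estimation and structure selection. \emph{Stat. Med.} 32, 4980--4994.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhao, X., Wu, Y. and Yin, G. (2017). Sieve maximum likelihood estimation for a general class of accelerated hazards models with bundled parameters. \emph{Bernoulli} 23, 3385--3411.
\item Zheng, C. and Chen, Y. Q. (2016). On a shape-invariant hazard regression model. arXiv:1603.06988.
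\end{description}

\end{document}
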